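# On the optimality of the asymptotic error estimate for Conjugate Gradients among adaptive subspace methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beckermann and Kuijlaars bounded the error of the conjugate gradient method after about $tN$ steps on a system of order $N$ by $\exp(-NG(t)+o(N))$, where $G$ depends on the asymptotic eigenvalue distribution. They then showed that a natural way of constructing polynomials cannot improve this bound. We prove that the same is true of every adaptive randomized algorithm based on matrix-vector products whose search spaces stay nearly invariant. This covers block, restarted, deflated and recycling methods in exact arithmetic with $o(N)$ starting vectors and no external preconditioner. The matrices have random eigenvectors and well separated, slightly randomized eigenvalues, whose limit may be any probability measure on $[0,1]$ with a continuous potential. All such algorithms have the same asymptotic distribution of Ritz values, and their convergence exponents for $o(N)$ orthonormal right-hand sides add up to at most $G(t)$. For a fixed number of right-hand sides, every division of $G(t)$ is attained. An example shows that near invariance cannot be dropped.

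*AMS subject classification:* 65F10, 65F15, 31A15, 60B20, 68Q17.

*Key words:* Conjugate gradient method, Ritz values, multiple right-hand sides, constrained equilibrium problem, lower bounds.

## 1 Introduction

Let $A$ be a real symmetric positive definite matrix of order $N$ with spectrum $\Lambda(A)$. After $n$ steps of the Conjugate Gradient (CG) method for $Ax=b$, the relative error in the $A$-norm is at most

$$E_n(\Lambda(A))=\min_{\deg p\le n,\ p(0)=1}\ \max_{\lambda\in\Lambda(A)}|p(\lambda)|.$$

Suppose that $N\to\infty$, that $n/N\to t$, and that the eigenvalues have a limiting distribution $\sigma$. Under conditions recalled in Section 2, Beckermann and Kuijlaars [2] proved

$$E_n(\Lambda(A))\le e^{-NG(t)+o(N)},\qquad G(t)=\int_0^t g_{S(\tau)}(0)\,d\tau. \tag{1.1}$$

Here $g_{S(\tau)}$ is the Green function of a set $S(\tau)$ that shrinks as $\tau$ grows. Thus $G$ is convex, which accounts for superlinear convergence. In [3] they tried to do better by annihilating the eigenvalues outside a freely chosen set and spending the remaining degree on that set. They proved that no choice of the set improves (1.1).

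That strategy applies one polynomial to one vector. Methods designed to profit from outliers have much more freedom. They introduce further starting vectors, deflate, restart, recycle, and decide from the computed data what to multiply next. The following definition allows for all of this.

**Definition 1.1** An *algorithm with $n$ products* is given a fixed matrix $B=[b_1,\dots,b_s]$ with orthonormal columns. It chooses orthonormal vectors $v_1,\dots,v_n$, where $v_j$ is a Borel function of $Av_1,\dots,Av_{j-1}$ and of a random seed independent of $A$. It then returns $X=[x_1,\dots,x_s]$, a Borel function of the seed and all the products. We put

$$V_j=[v_1,\dots,v_j],\qquad H_j=V_j^TAV_j,\qquad Y_j=AV_j-V_jH_j. \tag{1.2}$$

The range of $V_j$ is the *search space*, and the eigenvalues of $H_j$ are the *Ritz values*. A sequence of algorithms, applied to matrices with $\|A\|\le1$, is *nearly invariant* if

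$$\frac1N\max_{j\le n}\|Y_j\|_F^2\to0\quad\text{in probability.} \tag{1.3}$$

Orthonormality of the $v_j$ is no restriction, since the component of a new vector in the current search space has a known product. Suppose that all but $p$ of the $v_j$ are linear combinations of the $b_i$, the earlier $v_i$ and the earlier products. Then $Y_j$ has rank at most $s+p$, so (1.3) holds as soon as $s+p=o(N)$. This includes block CG [17], augmented CG [10], thick restarts, polynomial filters and inner-outer iterations, with all products counted. Conditions like (1.3) are familiar from Szegő type limit theorems, see [1].

**Problem 1.2** Can a nearly invariant algorithm with about $tN$ products converge faster than (1.1)? What can it achieve for several right-hand sides, and which eigenvalues can it find?

Polynomial approximation alone does not answer this. By Horner's rule, any vector $p_0(A)b+p_1(A)g_1+p_2(A)g_2$ with $\deg p_i\le n$ can be formed with $n$ products. For generic data and $n\ge N/3$, the exact solution is such a vector. A lower bound therefore has to show that the algorithm cannot learn the right coefficients.

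We solve Problem 1.2 for the random matrices described by Conditions 1–4 below, with $0<t<1$ and $s=o(N)$. Our main result, Theorem 3.1, says that every nearly invariant algorithm has the same asymptotic distribution of Ritz values as the Lanczos method, and that

$$\prod_{i=1}^s\|b_i-Ax_i\|\ \ge\ e^{-NG(t)-o(N)}. \tag{1.4}$$

For $s=1$, CG is thus optimal in this class, with the exact exponent. For fixed $s$, Theorem 4.1 shows that (1.4) is the only restriction on the $s$ exponents. Corollary 4.2 gives a lower bound for computing eigenpairs.

With one starting vector the search space is a Krylov space, and then these statements go back to Rakhmanov [18], Kuijlaars [12], and [2]. For deterministic algorithms on orthogonally invariant classes, Krylov information is optimal up to a factor of about two in the number of products [7, 16]. The adversary in those proofs chooses the matrix after seeing the vectors, which is not possible against random vectors. Randomized algorithms are treated in [4], where Wishart matrices give the order of magnitude of the cost, and in [6, 8, 20], where the hard instances have dimension at least quadratic in $n$. These results need no hypothesis like (1.3), but they do not determine the exponent when $n$ is proportional to $N$.

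Our proof compares two estimates for the same product of generalized Lanczos coefficients. Potential theory bounds it from above. A volume estimate in the space of symmetric matrices bounds it from below, whatever the algorithm does. The two bounds coincide. The volume estimate is an adaptive substitute for the Vandermonde formula for Jacobi matrices [9]. The device of rotating an invariant ensemble into a basis chosen by the algorithm is taken from [4, 21].

**Remark 1.3** We work in exact arithmetic. Algorithms that apply an external preconditioner in every step, or that use a number of random vectors proportional to $N$, need not satisfy (1.3). Example 4.3 shows that (1.4) can then fail.

## 2 The constrained energy problem

For a measure $\nu$ we write

$$U^\nu(z)=\int\log\frac1{|z-\lambda|}\,d\nu(\lambda),\qquad I(\nu)=\int U^\nu\,d\nu.$$

Let $A=A_N$ be random, with eigenvalues $\lambda_1\le\dots\le\lambda_N$. Limits of random quantities, including $o(\cdot)$ terms, are understood in probability. The first three conditions are those of [2, 3], with the spectrum scaled to $(0,1]$ and total mass one.

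**Condition 1** All $\lambda_j$ lie in $(0,1]$, and $\frac1N\sum_j\delta_{\lambda_j}$ converges weakly to a probability measure $\sigma$.

**Condition 2** The potential $U^\sigma$ is finite and continuous on $\mathbb C$.

**Condition 3** $\frac1N\log\det A\to-U^\sigma(0)$.

Conditions 1–3 imply

$$\frac1N\sum_j\log^+\frac c{\lambda_j}\to\int\log^+\frac c\lambda\,d\sigma(\lambda)\qquad(c>0), \tag{2.1}$$

and the right-hand side tends to $0$ with $c$. In particular $\lambda_1\ge e^{-o(N)}$.

**Condition 4** We have $A=Q\operatorname{diag}(\lambda_j)Q^T$, where $Q$ is Haar distributed on the orthogonal group and independent of the eigenvalues. The eigenvalues have a joint density bounded by $e^{o(N^2)}$, and

$$\frac1{N^2}\log\Delta\to-\frac12I(\sigma),\qquad \Delta=\prod_{i<j}(\lambda_j-\lambda_i). \tag{2.2}$$

The limit (2.2) is the separation condition under which [2] proves equality in (1.1). The bound on the density is mild, since it allows each eigenvalue to be confined to an interval of length $e^{-o(N)}$.

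**Remark 2.1** Such matrices exist for every probability measure $\sigma$ on $[0,1]$ satisfying Condition 2. Choose $0=a_0<a_1<\dots<a_N\le1$ with $\sigma([a_{j-1},a_j])=1/N$. By Dini's theorem,

$$\int_{|\lambda-x|<r}\log\frac1{|\lambda-x|}\,d\sigma(\lambda)\to0\qquad(r\to0)$$

uniformly in $x$. Hence $h=\min_j(a_j-a_{j-1})\ge e^{-o(N)}$. Comparing sums with integrals over the intervals $[a_{j-1},a_j]$ gives Condition 3 and (2.2) for the points $a_j$. Both survive if we subtract from the $a_j$ independent variables that are uniform on $[0,h/N]$.

We recall the following facts from [2, 3, 18]. Every measure $\nu$ with $0\le\nu\le\sigma$ has a continuous potential. For $0<t<1$, exactly one such measure of mass $t$ minimizes $I$. We call it $\nu_t$; it is $t\mu_t$ in the notation of [3]. Among these measures it is characterized by the existence of a constant $F(t)$ with

$$U^{\nu_t}=F(t)\ \text{ on } S(t):=\operatorname{supp}(\sigma-\nu_t),\qquad U^{\nu_t}\le F(t)\ \text{ on }\mathbb C. \tag{2.3}$$

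The same facts hold for a constraint of mass less than one, with $t$ below that mass.

**Theorem 2.2** [2, Theorem 2.1] *Let $\Lambda_N\subset(0,1]$ be sets of at most $N$ points such that $\frac1N\sum_{\lambda\in\Lambda_N}\delta_\lambda\to\sigma$ weakly and $\frac1N\sum_{\lambda\in\Lambda_N}\log\lambda\to-U^\sigma(0)$. Assume that $U^\sigma$ is finite and continuous. If $n/N\to t\in(0,\|\sigma\|)$, then*

$$\limsup\frac1N\log E_n(\Lambda_N)\le-G(t),\qquad G(t)=\int_0^tg_{S(\tau)}(0)\,d\tau=F(t)-U^{\nu_t}(0).$$

The next lemma collects the potential theory that we need. Part (a) uses the comparison argument of [3], and part (b) is in the spirit of [5].

**Lemma 2.3** *Let $\sigma$ be a probability measure on $[0,1]$ satisfying Condition 2, and let $0<t<1$.*

(a) *If $0\le\nu\le\sigma$ has mass $t$, then $\max U^\nu\ge F(t)$, with equality only for $\nu=\nu_t$. Moreover $G(t)\le\max U^\nu-U^\nu(0)$.*

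(b) *We have $\limsup_{\tau\downarrow t}F(\tau)\le F(t)$ and $\int_0^1F(\tau)\,d\tau=\frac12I(\sigma)$.*

*Proof.* (a) The function $u=U^\nu-U^{\nu_t}$ is continuous on $\overline{\mathbb C}$, with $u(\infty)=0$. Outside $S(t)$ we have $\nu\le\sigma=\nu_t$, so $u$ is subharmonic on the domain $\overline{\mathbb C}\setminus S(t)$. On $S(t)$ we have $u\le\max U^\nu-F(t)$, and by the maximum principle this holds everywhere. Evaluating at $\infty$ and at $0$ gives the two inequalities. If $\max U^\nu=F(t)$, then $u$ attains its maximum at $\infty$. Hence $u\equiv0$ and $\nu=\nu_t$.

(b) The potential of a positive measure on $[0,1]$ is nonnegative on $[0,1]$ and attains its maximum there. For $\tau>t$, apply (a) to the measure $\nu_t+\frac{\tau-t}{1-t}(\sigma-\nu_t)$. This gives

$$F(\tau)\le F(t)+\frac{\tau-t}{1-t}\max U^\sigma,$$

which proves the first claim.

Signed measures of finite energy on $[0,1]$ have nonnegative energy [13, Theorem 1.16]. Also $\nu_\tau\le\sigma=\nu_t$ on the set where $U^{\nu_t}<F(t)$. Therefore, for all $t,\tau\in(0,1)$,

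$$I(\nu_\tau)-I(\nu_t)\ge2\int U^{\nu_t}\,d(\nu_\tau-\nu_t)\ge2F(t)(\tau-t).$$

So $t\mapsto I(\nu_t)$ is convex, with derivative $2F(t)$ almost everywhere. It tends to $0$ as $t\to0$ and to $I(\sigma)$ as $t\to1$, because

$$0\le I(\nu_t)\le t\max U^\sigma,\qquad 0\le I(\sigma)-I(\nu_t)\le2(1-t)\max U^\sigma.$$

The second claim follows. □

## 3 The main theorem

We write $\operatorname{vol}M=\det(M^*M)^{1/2}$ for the volume spanned by the columns of a matrix $M$.

**Theorem 3.1** *Assume Conditions 1–4. Consider a nearly invariant sequence of algorithms with $n$ products and $s$ right-hand sides, where $n/N\to t\in(0,1)$ and $s=o(N)$. Then the following hold in probability.*

(a) *The Ritz values $\theta_1,\dots,\theta_n$ of $H_n$ satisfy $\frac1N\sum_j\delta_{\theta_j}\to\nu_t$ weakly.*

(b) *The output satisfies*

$$\prod_{i=1}^s\|b_i-Ax_i\|\ \ge\ \operatorname{vol}(B-AX)\ \ge\ e^{-NG(t)-o(N)}. \tag{3.1}$$

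(c) *Suppose that $v_j\in\operatorname{range}[B,AV_{j-1}]$ for all $j\le n$, and that each $x_i$ minimizes $\|b_i-Ax_i\|$ over the range of $V_n$. Then $\operatorname{vol}(B-AX)=e^{-NG(t)+o(N)}$.*

*All this remains true if the algorithm is selected from a fixed list of $e^{o(N^2)}$ algorithms by a measurable rule that sees $A$.*

**Remark 3.2** Part (c) is a conservation law. The algorithm may expand its search space in any direction offered by the data, but to exponential order it cannot change the volume of the residuals. The last sentence of the theorem allows $o(N^2)$ bits of arbitrary advice, for instance $o(N)$ bits of every eigenvalue. Since $\lambda_1\ge e^{-o(N)}$, for fixed $s$ we may replace the residual norms in (3.1) by relative errors in the $A$-norm.

We give the real symmetric matrices the Lebesgue measure $dA=\prod_{i\le j}dA_{ij}$, which is invariant under orthogonal conjugation. If the ordered eigenvalues in Condition 4 have density $\rho$, then by [15, Theorem 3.2.17] the matrix $A$ has density

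$$\frac{\rho(\lambda_1,\dots,\lambda_N)}{\gamma_N\,\Delta},\qquad \gamma_N=\prod_{m=1}^N\frac{\pi^{m/2}}{\Gamma(m/2)}. \tag{3.2}$$

Let $\Pi_j=\mathrm{Id}-V_jV_j^T$, and let $P_{\mathcal L}$ denote the orthogonal projection onto a subspace $\mathcal L\subset\mathbb C^N$.

**Lemma 3.3** *Consider a deterministic algorithm with $N$ products. Suppose that before step $j$ it names at most $N+2$ pairs $(z,\mathcal L)$, consisting of a complex number and a subspace of $\mathbb C^N$, as Borel functions of the earlier products. Put*

$$\beta_j=\min_{(z,\mathcal L)}\operatorname{dist}\big((A-z)v_j,\mathcal L\big).$$

*Let $1\le k<N$, $N'=N-k$ and $D\ge e^{-N^3}$. Let $\mathcal E$ be the set of symmetric $A$ with $\|A\|\le1$ such that*

(i) *for every $j\le N'$ we have $\beta_j\le1$, and $\operatorname{tr}(\Pi_{j-1}P_{\mathcal L})\le k$ for all pairs named before step $j$;*

(ii) *$\prod_{j\le N'}\beta_j^{\,N'+1-j}\le D$.*

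*Then, with an absolute constant $C$,*

$$|\mathcal E|\le\gamma_N\,D\,(eN/k)^{kN/2}N^{CN}. \tag{3.3}$$

*Proof.* Put $\xi_j=\Pi_{j-1}Av_j$. This vector lies in a real space of dimension $m=N+1-j$ that is known before step $j$, and $\|\xi_j\|\le1$ on $\mathcal E$. By the symmetry of $A$, the difference $Av_j-\xi_j$ is also known before step $j$.

We use the following form of Fubini's theorem. Let $K_j$ be sets that depend in a Borel way on $\xi_1,\dots,\xi_{j-1}$ and always have $m$-dimensional volume at most $c_j$. Then

$$|\{A:\ \xi_j\in K_j\text{ for all }j\le N\}|\le c_1\cdots c_N. \tag{3.4}$$

Indeed, in an orthonormal basis starting with $v_1$ we have $dA=d\xi_1\,dA'$, where $A'$ is the trailing block of order $N-1$. For fixed $\xi_1$ the remaining steps form an algorithm for $A'$, so (3.4) follows by induction on $N$.

Fix $j\le N'$, the earlier products, and a pair $(z,\mathcal L)$ satisfying the trace bound in (i). The squared distance from $(A-z)v_j$ to $\mathcal L$ is a nonnegative quadratic function $q(\xi)$ of $\xi=\xi_j$. Its quadratic part is $\xi^TM\xi$, where $M$ is the compression of $\operatorname{Re}(\mathrm{Id}-P_{\mathcal L})$ to the range of $\Pi_{j-1}$. Thus

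$$0\le M\le\mathrm{Id},\qquad \operatorname{tr}(\mathrm{Id}-M)\le k.$$

Let $\eta=k/N$ and $0<r\le1$. On the set $K=\{\xi:\|\xi\|\le1,\ q(\xi)\le r^2\}$ we have $q/r^2+\eta\|\xi\|^2\le1+\eta$. Hence

$$|K|\le e^{m(1+\eta)/2}\int e^{-\frac m2(q(\xi)/r^2+\eta\|\xi\|^2)}d\xi\le e^{k/2}\Big(\frac{2\pi e}m\Big)^{m/2}r^m\det(M+\eta r^2\,\mathrm{Id})^{-1/2}.$$

By concavity, $\log(x+c)\ge(1-x)\log c$ for $0\le x\le1$ and $c>0$. Since $\eta r^2\le1$, the determinant is therefore at least $(\eta r^2)^k$. As $m-k=N'+1-j$, we obtain

$$|K|\le\Big(\frac{2\pi e}m\Big)^{m/2}\Big(\frac{eN}k\Big)^{k/2}r^{N'+1-j}. \tag{3.5}$$

For $A\in\mathcal E$ and $j\le N'$, let $r_j$ be the smallest of the numbers $e^{-i/N}$, $i=0,1,\dots,N^4$, with $r_j\ge\beta_j$. We claim that

$$\prod_{j\le N'}r_j^{\,N'+1-j}\le e^ND. \tag{3.6}$$

If some $r_j$ equals $e^{-N^3}$, this follows from $D\ge e^{-N^3}$. Otherwise $r_j\le e^{1/N}\beta_j$ for all $j$, and it follows from (ii).

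There are at most $(N^4+1)^N$ sequences $(r_j)$ satisfying (3.6). For each of them we apply (3.4) with the following sets. For $j\le N'$, let $K_j$ be the union of the sets $K$, with $r=r_j$, over the named pairs that satisfy the trace bound. For $j>N'$, let $K_j$ be the unit ball, whose volume is at most $(2\pi e/m)^{m/2}$. By Stirling's formula, $\prod_{m=1}^N(2\pi e/m)^{m/2}\le\gamma_Ne^{O(N)}$. Together with (3.5) and (3.6), this gives (3.3). □

*Proof of Theorem 3.1.* We first prolong the algorithm to $N$ products. The next $s$ vectors are chosen so that the range of $V_{n+s}$ contains the columns of $X$. Each of these steps increases $\|Y_j\|_F^2$ by at most $1$. From then on we take Lanczos steps, that is, we choose $v_{j+1}$ so that $Av_j\in\operatorname{range}V_{j+1}$. This adds at most $1$ in total. So there are positive numbers $\delta_N\to0$ such that, with probability tending to one,

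$$\|Y_j\|_F^2\le\delta_NN\qquad\text{for all }j\le N. \tag{3.7}$$

**Step 1: generalized Lanczos coefficients.** Put $y=\delta_N^{1/4}$ and $Z=\{l/N+iy:\ l=0,\dots,N\}$. For $z\in Z$ define

$$d_j(z)=\operatorname{dist}\big((A-z)v_j,\ \operatorname{range}(A-z)V_{j-1}\big),\qquad d_j=\operatorname{dist}\big(Av_j,\ \operatorname{range}[B,AV_{j-1}]\big).$$

Let $\beta_j$ be the smallest of these $N+2$ numbers. Then $\beta_j\le d_j\le1$. By Gram–Schmidt,

$$\prod_{j\le l}d_j=\operatorname{vol}[B,AV_l],\qquad\prod_{j\le l}d_j(z)=\operatorname{vol}\big((A-z)V_l\big). \tag{3.8}$$

We have $(A-z)V_l=(V_l+T)(H_l-z)$ with $T=Y_l(H_l-z)^{-1}$. Here $V_l^TT=0$, and (3.7) gives $\|T\|_F^2\le\delta_N^{1/2}N$. Consequently

$$\operatorname{vol}\big((A-z)V_l\big)=|\det(H_l-z)|\,\det(\mathrm{Id}+T^*T)^{1/2}\le|\det(H_l-z)|\,e^{\delta_N^{1/2}N/2}. \tag{3.9}$$

Next we check the trace bounds of Lemma 3.3. For $\mathcal L=\operatorname{range}(A-z)V_l$,

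$$\operatorname{tr}(\Pi_lP_{\mathcal L})=\operatorname{tr}\big(T(\mathrm{Id}+T^*T)^{-1}T^*\big)\le\delta_N^{1/2}N.$$

The same computation, with $z=0$, gives the same bound for the image under $A$ of the span of the Ritz vectors with Ritz value at least $y$. By interlacing, this image has codimension at most $s+\#\{j:\lambda_j<y\}$ in $\operatorname{range}[B,AV_l]$. Since $\sigma$ has no atom at $0$, this codimension is $o(N)$. Hence there are integers $k=o(N)$ such that (i) of Lemma 3.3 holds with probability tending to one.

**Step 2: the coefficients cannot be too small.** Let $N'=N-k$. Define a step function $\varphi_N\le0$ on $(0,1)$ by

$$\varphi_N(\tau)=\frac1N\sum_{j\le\lceil\tau N\rceil}\log\beta_j\qquad(\tau\le N'/N),$$

and $\varphi_N(\tau)=0$ otherwise. Then

$$\int_0^1\varphi_N\,d\tau=\frac1{N^2}\sum_{j\le N'}(N'+1-j)\log\beta_j.$$

By Condition 4 and (3.2), with probability tending to one $A$ lies in a set on which its density is at most $\gamma_N^{-1}\exp(\frac12I(\sigma)N^2+o(N^2))$.

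Fix $\epsilon>0$, condition on the seed, and apply Lemma 3.3 with $D=\exp(-(\frac12I(\sigma)+\epsilon)N^2)$. Since $k=o(N)$, the part of $\mathcal E$ inside that set has probability at most $\exp(-\epsilon N^2+o(N^2))$. This still tends to zero after summation over a list of $e^{o(N^2)}$ algorithms. As $\epsilon$ is arbitrary, we conclude that

$$\int_0^1\varphi_N\,d\tau\ge-\frac12I(\sigma)-o(1). \tag{3.10}$$

No more probability is needed. If an assertion of the theorem failed, we could pick realizations, for infinitely many $N$, that violate it by a fixed amount and satisfy Conditions 1 and 3, (3.7) and (3.10) as deterministic statements. It therefore suffices to prove the assertions for such a sequence.

**Step 3: the Ritz values.** Let $l/N\to\tau\in(0,1)$. Suppose that along a subsequence the counting measures of the eigenvalues of $H_l$, divided by $N$, converge to a measure $\nu$. It has mass $\tau$.

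In an orthonormal basis starting with $V_l$, delete the two off-diagonal blocks of $A$. This changes $A$ by a matrix of squared Frobenius norm $2\|Y_l\|_F^2=o(N)$. By the Hoffman–Wielandt inequality, the resulting block diagonal matrix still has limiting distribution $\sigma$. One of its blocks is $H_l$, so $\nu\le\sigma$.

Choose $z_N\in Z$ tending to a point of $[0,1]$ at which $U^\nu$ is maximal. By the principle of descent [19, Theorem I.6.8],

$$\limsup\frac1N\log|\det(H_l-z_N)|\le-\max U^\nu.$$

Since $\beta_j\le d_j(z_N)$, we obtain from (3.8), (3.9) and Lemma 2.3(a) that, along the subsequence,

$$\limsup\frac1N\sum_{j\le l}\log\beta_j\le-\max U^\nu\le-F(\tau). \tag{3.11}$$

By weak compactness it follows that $\limsup\varphi_N(\tau)\le-F(\tau)$ for every $\tau\in(0,1)$.

We now claim that

$$\frac1N\sum_{j\le l}\log\beta_j\to-F(t)\qquad\text{whenever } l/N\to t. \tag{3.12}$$

If not, then by (3.11) the left-hand side is at most $-F(t)-2\epsilon$ along a subsequence, for some $\epsilon>0$. By Lemma 2.3(b) there is $t'\in(t,1)$ with $F\le F(t)+\epsilon$ on $(t,t')$. Since all $\beta_j\le1$, along this subsequence we have $\limsup\varphi_N(\tau)\le-F(\tau)-\epsilon$ for $t<\tau<t'$. Fatou's lemma and Lemma 2.3(b) now give

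$$\limsup\int_0^1\varphi_N\,d\tau\le-\frac12I(\sigma)-\epsilon(t'-t).$$

This contradicts (3.10), so (3.12) holds.

Thus both inequalities in (3.11) are equalities when $\tau=t$. By Lemma 2.3(a), every limit $\nu$ equals $\nu_t$. This proves (a), for any sequence $l$ with $l/N\to t$.

**Step 4: the residuals.** Take $l=n+s$. The columns of $AX$ lie in the range of $AV_l$, so

$$\operatorname{vol}[B,AV_l]=\operatorname{vol}[B-AX,AV_l]\le\operatorname{vol}(B-AX)\operatorname{vol}(AV_l). \tag{3.13}$$

By (3.8), (3.12) and $d_j\ge\beta_j$, the left-hand side is at least $e^{-NF(t)-o(N)}$.

The Gram matrix of $(A-iy)V_l$ exceeds that of $AV_l$ by $y^2\,\mathrm{Id}$. Therefore (3.9), part (a) and the principle of descent give

$$\operatorname{vol}(AV_l)\le\operatorname{vol}\big((A-iy)V_l\big)\le e^{-NU^{\nu_t}(0)+o(N)}.$$

Since $G(t)=F(t)-U^{\nu_t}(0)$, this proves the second inequality in (3.1). The first is Hadamard's inequality.

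In the situation of (c), the range of $[B,AV_{j-1}]$ contains $v_1,\dots,v_j$. Hence $d_j\le d_j(z)$ for all $z$, and $\beta_j=d_j$ for $j\le n$. The residuals are orthogonal to $AV_n$, so (3.13) holds with $l=n$ and with equality. By (3.12),

$$\operatorname{vol}(B-AX)=\frac{e^{-NF(t)+o(N)}}{\operatorname{vol}(AV_n)}\le\frac{e^{-NF(t)+o(N)}}{\det H_n}.$$

Interlacing gives $\theta_j\ge\lambda_j$ when both are in increasing order. Together with (2.1) and part (a), this yields $\frac1N\log\det H_n\to-U^{\nu_t}(0)$. So $\operatorname{vol}(B-AX)\le e^{-NG(t)+o(N)}$, and (c) follows from (b). □

## 4 Consequences and sharpness

We first recall deflated CG, see [10]. Suppose that $V$ has orthonormal columns and that $AV$ is known. Define $H$ and $Y$ as in (1.2), and complete $V$ to an orthogonal matrix $[V,W]$. The Schur complement

$$\widehat A=W^T(A-YH^{-1}Y^T)W=(W^TA^{-1}W)^{-1} \tag{4.1}$$

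can be applied to a vector at the cost of one product with $A$. Block elimination reduces $Ax=b$ to a system with matrix $\widehat A$ and preserves the energy norm of the error. Hence $m$ steps of CG on that system give an $x$ with

$$\|A^{-1}b-x\|_A\le E_m(\Lambda(\widehat A))\,\|A^{-1}b\|_A. \tag{4.2}$$

**Theorem 4.1** *Assume Conditions 1–4. Fix $s$, $t\in(0,1)$ and $L_1,\dots,L_s\ge0$. There is a nearly invariant sequence of algorithms with $n/N\to t$ and*

$$\|b_i-Ax_i\|\le e^{-NL_i+o(N)},\qquad i=1,\dots,s,$$

*in probability, if and only if $L_1+\dots+L_s\le G(t)$.*

*Proof.* Necessity is Theorem 3.1(b). For sufficiency we may discard the indices with $L_i=0$. Since $G$ is continuous and $G(0)=0$, there are $0=t_0<t_1<\dots<t_s\le t$ with $G(t_i)-G(t_{i-1})=L_i$.

We treat the systems one after the other. In phase $i$ we run CG for $b_i$, deflated by the whole current search space, until this space has dimension $\lfloor t_iN\rfloor$. The vectors multiplied are the Lanczos vectors of $\widehat A$, continued arbitrarily after a breakdown. Each phase increases the rank of $Y_j$ by at most one. The same holds for a final run of Lanczos steps that brings the number of products to $\lfloor tN\rfloor$. So the algorithm is nearly invariant.

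Consider $\widehat A$ at the start of phase $i$, and put $\nu_0=0$ and $F(0)=0$. In the basis $[V,W]$, the matrix $A$ differs from $H\oplus\widehat A$ by a matrix of bounded rank. By Theorem 3.1(a), the eigenvalue counting measure of $\widehat A$, divided by $N$, therefore converges to $\sigma'=\sigma-\nu_{t_{i-1}}$. By (4.1) and interlacing, the $j$th smallest eigenvalue of $\widehat A$ lies in $[\lambda_j,1]$. So (2.1) gives the logarithmic hypothesis of Theorem 2.2. We replace any repeated eigenvalues by distinct nearby points, keeping one copy of each, which can only increase $E_m$. Then Theorem 2.2 applies with $\sigma'$ in place of $\sigma$.

Let $\nu'$ be the minimizer of mass $t_i-t_{i-1}$ under the constraint $\sigma'$, and let $F'$ be its constant. The support of $\sigma'-\nu'$ lies in that of $\sigma'$. Hence $\nu_{t_{i-1}}+\nu'$ satisfies (2.3) with the constant $F(t_{i-1})+F'$, and so it equals $\nu_{t_i}$. The exponent given by Theorem 2.2 is therefore

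$$F'-U^{\nu'}(0)=G(t_i)-G(t_{i-1})=L_i.$$

The assertion follows from (4.2), because $\|b_i-Ax_i\|\le\|A^{-1}b_i-x_i\|_A$ and $\|A^{-1}b_i\|_A\le\lambda_1^{-1/2}\le e^{o(N)}$. □

Thus, in the range $t<1$, the least number of products with which a nearly invariant algorithm solves $s$ systems to accuracy $e^{-NL}$ is asymptotically $NG^{-1}(sL)$. Separate runs of CG need $sNG^{-1}(L)$. For Lebesgue measure on $[0,1]$ we have [2, 18]

$$S(t)=\Big[\tfrac12-\tfrac12\sqrt{1-t^2},\ \tfrac12+\tfrac12\sqrt{1-t^2}\Big],\qquad G(t)=\tfrac12\big[(1+t)\log(1+t)+(1-t)\log(1-t)\big].$$

Here $G(t)\sim t^2/2$ as $t\to0$. The largest possible gain from recycling therefore tends to a factor $\sqrt s$ as $L\to0$.

Theorem 3.1 also limits the computation of eigenpairs, even at low accuracy.

**Corollary 4.2** *Under the assumptions of Theorem 3.1, let $J$ be a closed interval. Suppose that the range of $V_n$ contains orthonormal vectors $w_1,\dots,w_m$ with*

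$$\sum_i\|Aw_i-\vartheta_iw_i\|^2=o(N)$$

*for some numbers $\vartheta_i\in J$. Then $m\le N\nu_t(J)+o(N)$. In particular, all eigenpairs in $J$ can be approximated in this sense only if the interior of $J$ is disjoint from $S(t)$.*

*Proof.* Write $w_i=V_nu_i$, so that $\|H_nu_i-\vartheta_iu_i\|\le\|Aw_i-\vartheta_iw_i\|$. Let $P$ be the spectral projection of $H_n$ for the closed $\epsilon$-neighbourhood $J_\epsilon$ of $J$. Then $\sum_i\|(\mathrm{Id}-P)u_i\|^2=o(N)$, and by Theorem 3.1(a),

$$m-o(N)\le\sum_i\|Pu_i\|^2\le\operatorname{rank}P\le N\nu_t(J_\epsilon)+o(N).$$

Now let $\epsilon\to0$. If $m/N\to\sigma(J)$, it follows that $(\sigma-\nu_t)(J)=0$. □

The complement of $S(t)$ is the region in which the plain Lanczos method finds eigenvalues [12]. So filtering or restarting with $o(N)$ starting vectors cannot reach an interval sooner. For Lebesgue measure on $[0,1]$, the eigenpairs in $[0,a]$, with $a\le\frac12$, require at least $(2\sqrt{a(1-a)}-o(1))N$ products. Those in any fixed interval around $\frac12$ require $(1-o(1))N$ products.

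We finish by showing that (1.3) is needed. The algorithm below combines a standard randomized range finder [11] with deflation.

**Example 4.3** Let $\eta>0$ be small, and let $\omega_1$ and $\omega_2$ be the uniform probability measures on $[\eta^3,2\eta^3]$ and $[1-\eta,1]$. Draw $\lfloor N/5\rfloor$ eigenvalues independently from $\omega_1$ and the others from $\omega_2$, and take Haar eigenvectors. Conditions 1–4 hold with $\sigma=\frac15\omega_1+\frac45\omega_2$.

For $\nu=\frac15\omega_1+\frac35\omega_2$, both $\max U^\nu$ and $U^\nu(0)$ equal $\frac35\log(1/\eta)+O(1)$ as $\eta\to0$. By Lemma 2.3(a), $G(4/5)$ stays bounded.

Now let $\Omega$ be a standard Gaussian matrix with $\lfloor N/4\rfloor$ columns. With at most $3N/4$ products we obtain an orthonormal basis $V$ of the range of $(\mathrm{Id}-A)^2\Omega$, together with $AV$. Let $Q_1$ and $Q_2$ contain the eigenvectors of the small and the large eigenvalues, let $D_1$ and $D_2$ be the corresponding diagonal matrices, and put $\Omega_i=Q_i^T\Omega$. The range of $V$ contains the columns of

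$$Q_1+Q_2(\mathrm{Id}-D_2)^2\,\Omega_2\,\Omega_1^+(\mathrm{Id}-D_1)^{-2}.$$

Since $1/4>1/5$, the standard bounds for Gaussian singular values [14] show that $\|\Omega_2\|\,\|\Omega_1^+\|$ is at most an absolute constant with probability tending to one. Then $\|W^TQ_1\|=O(\eta^2)$, and (4.1) gives

$$\mathrm{Id}\le\widehat A^{-1}\le\big((1-\eta)^{-1}+\eta^{-3}\|W^TQ_1\|^2\big)\,\mathrm{Id}=(1+O(\eta))\,\mathrm{Id}.$$

By (4.2), a further $\lfloor N/20\rfloor$ steps of deflated CG reduce the relative error to at most $(C\eta)^{\lfloor N/20\rfloor}$, with $C$ absolute. In total we have used at most $4N/5$ products. For small $\eta$ the exponent $\frac1{20}\log\frac1{C\eta}$ exceeds $G(4/5)$, so (3.1) fails for this algorithm.
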